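# Optimal moment and PAC-Bayesian inequalities for conditionally symmetric random variables and martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best constant in the $L^p$ bound of a conditionally symmetric sum by its square function for $2<p<3$, the range left open by the theorems of Davis (1976) and G. Wang (1991). It equals
$$\big(2^{1-1/p}-1\big)\sqrt{\frac{2^{1/p}+1}{2^{1/p}-1}},$$
and it is strictly larger than the constant for Brownian motion. For locally square integrable martingales, normalized by $\frac13[M]+\frac23\langle M\rangle$, we prove a principle that transfers inequalities from Brownian motion, and we find the best constant for every $p>2$. PAC-Bayesian inequalities follow in both settings.

**MSC:** 60G42; 60E15; 42C10

**Keywords:** PAC-Bayesian inequality; conditionally symmetric random variables; martingale; square function; best constant

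## 1 Introduction

This paper determines how large a sum of dependent variables can be in comparison with its quadratic variation. Such comparisons are the probabilistic input of PAC-Bayesian analysis, which turns an estimate for one hypothesis into an estimate for all posterior distributions at once.

The method goes back to Shawe-Taylor and Williamson [1], and Seldin *et al.* [2] developed it for bounded martingales. Z. Wang *et al.* [3] removed the boundedness in two cases. For conditionally symmetric variables they used the sum of squares and the supermartingale of de la Peña [4]. For general martingales they used the combination $\frac13[M]+\frac23\langle M\rangle$, which is due to Delyon [5]. Later work includes time-uniform PAC-Bayesian bounds [6], scale-invariant self-normalized bounds [7], and PAC-Bayesian bounds built on moments [8].

In both cases of [3], the bound is exactly the one that Brownian motion satisfies, with the normalizer in the role of time. This raises the question of whether Brownian motion is always the worst case. For $p$th moments, Davis [9] computed the Brownian constants. G. Wang [10] proved that they are also the best constants for conditionally symmetric sequences when $p\le2$ or $p\ge3$; see also Hitczenko [11] and the monograph [12]. To our knowledge the constant for $2<p<3$ has remained unknown, even for Haar series, where the inequality is Paley's square function inequality. For general martingales normalized by both quadratic variations, the order $\sqrt p$ of the constant goes back to Barlow *et al.* [13].

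We answer the question for all moments $p>2$ in both settings. Brownian motion is extremal precisely when $p\ge3$, and we compute the true constants for $2<p<3$. Section 2 contains the statements and some remarks, and Section 3 contains the proofs.

## 2 Main results

Let $(X_k)$ be adapted to a filtration $(\mathcal F_k)$, and put
$$M_n=\sum_{k=1}^nX_k,\qquad V_n=\sum_{k=1}^n|X_k|^2 .$$
The sequence is *conditionally symmetric* if $\mathcal L(X_k|\mathcal F_{k-1})=\mathcal L(-X_k|\mathcal F_{k-1})$ for all $k$. It is *dyadic* if $X_k=\xi_kv_k(\xi_1,\dots,\xi_{k-1})$ with independent fair signs $\xi_k$. Let $c_p$ be the least constant such that
$$\|M_n\|_p\le c_p\|V_n^{1/2}\|_p \tag{2.1}$$
for all $n$ and all real conditionally symmetric sequences. Let $B$ be a standard Brownian motion, and let $z_p$ be the largest zero of the parabolic cylinder function $D_p$. In particular $z_2=1$ and $z_3=\sqrt3$.

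**Theorem 2.1** (Davis [9], G. Wang [10]) *For $0<p\le2$ and for $p\ge3$, the number $c_p$ is the least constant $c$ such that $\|B_\zeta\|_p\le c\|\zeta^{1/2}\|_p$ for all bounded stopping times $\zeta$, and it is optimal already for dyadic sequences. For every $p\ge2$, the Brownian constant is $z_p$.*

### 2.1 Conditionally symmetric random variables

Our main theorem covers the remaining range.

**Theorem 2.2** *For $2<p<3$,*
$$c_p=\big(2^{1-1/p}-1\big)\sqrt{\frac{2^{1/p}+1}{2^{1/p}-1}}\;>\;z_p. \tag{2.2}$$
*Inequality (2.1) holds with this constant for conditionally symmetric sequences in any separable Hilbert space. The constant is optimal already for real dyadic sequences.*

**Remark 2.1** Theorems 2.1 and 2.2 together give the best constant in Paley's inequality $\|f\|_p\le c\|Sf\|_p$ for Haar series, for every $p>0$. Formula (2.2) equals $1$ at $p=2$ and $\sqrt3$ at $p=3$. It is approached by a gambler who multiplies the stake by $2^{1/p}$ after each win and stops at the first loss. We do not treat the reverse inequality for $1<p<2$.

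**Remark 2.2** The proof uses Burkholder's method of special functions, and stopped geometric bets are familiar examples in that theory [14]. Slavin and Vasyunin [15] found a similar gap between dyadic and continuous constants in the John-Nirenberg inequality. The work here lies in constructing the special function and proving its main inequality.

Now let $\mathbb H$ be a hypothesis space with a non-random prior $\mu$, and let $X_k(h)$ be real, adapted and jointly measurable. For $\rho\ll\mu$ and $q=p/(p-1)$, write
$$M_n(\rho)=\mathbb E_{\rho(h)}M_n(h),\qquad \Delta_p(\rho\|\mu)=\big(\mathbb E_\mu(d\rho/d\mu)^q\big)^{1/q}.$$
The change of measure used by Alquier and Guedj [8] gives the following bound.

**Theorem 2.3** *Let $p>2$ and $0<\delta<1$. Suppose that $(X_k(h))_k$ is conditionally symmetric for each $h$, and that $v^p:=\mathbb E_{\mu(h)}\mathbb E V_N(h)^{p/2}<\infty$. Then, with probability at least $1-\delta$, for all $n\le N$ and all $\rho\ll\mu$,*
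$$|M_n(\rho)|\le\mathbb E_{\rho(h)}|M_n(h)|\le c_p\,\delta^{-1/p}\,v\,\Delta_p(\rho\|\mu). \tag{2.3}$$
*The second inequality is false if $c_p$ is replaced by a smaller constant depending only on $p$.*

### 2.2 Martingales

Let $(M_n)$ be a real locally square integrable martingale with $M_0=0$ and increments $X_k$. Put
$$[M]_n=\sum_{k=1}^nX_k^2,\qquad\langle M\rangle_n=\sum_{k=1}^n\mathbb E[X_k^2|\mathcal F_{k-1}],\qquad W_n=\tfrac13[M]_n+\tfrac23\langle M\rangle_n .$$
For dyadic sequences, $W_n=V_n$.

**Theorem 2.4** *Let $U\in C^1(\mathbb R\times[0,\infty))$ be convex in $t$, with $U_t+\frac12U_{xx}\le0$ in the sense of distributions. Then*
$$\mathbb E[U(M_n,W_n)|\mathcal F_{n-1}]\le U(M_{n-1},W_{n-1}),\qquad n\ge1 .$$

Delyon's inequality, which is Lemma 3.4 of [3], is the case $U=e^{\lambda x-\lambda^2t/2}$.

**Theorem 2.5** *For $p>2$, the least constant $\bar c_p$ such that $\|M_n\|_p\le\bar c_p\|W_n^{1/2}\|_p$ for all such martingales is*
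$$\bar c_p=\sqrt3\quad(2<p\le3),\qquad \bar c_p=z_p\quad(p\ge3).$$
*Moreover, (2.3) holds for families of such martingales, with $W_N$ and $\bar c_p$ in place of $V_N$ and $c_p$.*

Thus for $p\ge3$ the Brownian constant holds with no symmetry assumption.

## 3 The proofs of main results

We begin with four lemmas, in which $2<p<3$ is fixed and $c$ denotes the explicit expression in (2.2). Put
$$r=p-2,\qquad s=1-r,\qquad\varepsilon=rs/2\le1/8,\qquad\tau=c^{-2}.$$
For a function $U(x,t)$, define
$$\mathcal DU(x,t;a)=\tfrac12U(x+a,t+a^2)+\tfrac12U(x-a,t+a^2)-U(x,t).$$
We seek a function with $\mathcal DU\le0$ that lies above a positive multiple of $|x|^p-c^pt^{p/2}$. It will be *homogeneous*, meaning $U(\lambda x,\lambda^2t)=\lambda^pU(x,t)$ for $\lambda>0$.

One step plays a special role. Set
$$\beta=2^{1/p},\quad a_*=\beta-1,\quad b_*=a_*^2,\quad t_*=\frac{\beta-1}{\beta+1},\quad T_*=t_*+b_*=\beta^2t_* .$$
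Then $\tau=T_*/(1-a_*)^2$. Since $\beta^p=2$, every homogeneous $U$ satisfies
$$\mathcal DU(1,t_*;a_*)=\tfrac12(1-a_*)^p\,U(1,\tau). \tag{3.1}$$

With $(\nu)_j$ the rising factorial, let
$$F_\nu(b)=\sum_{j\ge0}\frac{2(\nu)_{2j}}{(2j+2)!}\,b^j .$$
For $0\le a<1$ and $b=a^2$, the binomial series gives
$$\tfrac12\big[(1+a)^k+(1-a)^k\big]=1+\tbinom k2\,b\,F_{2-k}(b). \tag{3.2}$$
Define three functions $\alpha,m,\eta$ of $b$ by
$$\alpha=F_{2-r}=\sum_j\alpha_jb^j,\qquad m=m_0F_{4-r},\qquad F_{-r}=1-\varepsilon\eta,$$
where $m_0=\frac12(1+s)(2+s)=6\alpha_1\ge\max(1,3s)$. Explicitly,
$$\eta(b)=\sum_{j\ge1}\frac{4(2-r)_{2j-2}}{(2j+2)!}\,b^j=\frac b6+\cdots .$$
The coefficients of $\alpha,m,\eta$ are nonnegative and nonincreasing in $r$, and so are the ratios $\alpha_j/\alpha_1$ for $j\ge1$. At $r=0$,
$$\alpha=-\frac{\ln(1-b)}b,\qquad m=\frac{3-b}{(1-b)^2},\qquad\eta=\sum_{j\ge1}\frac{b^j}{j(j+1)(2j+1)}. \tag{3.3}$$
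In particular, $\alpha_j\le2\alpha_1/(j+1)$ for all $j\ge1$ and all $r$.

**Lemma 3.1** *Let $\frac14\le\sigma\le\frac23$, and put*
$$\hat m=(1-b)\frac{m'}m,\qquad\hat\alpha=(1-b)\frac{\alpha'}{\alpha-\sigma}.$$
*On $0\le b\le\frac37$ the function $(\alpha-\sigma)^2/m$ is concave, and*
$$\frac s2\le\hat\alpha\le\frac{3\hat m}{10(1-\sigma)}\le\hat m\le1+s. \tag{3.4}$$

*Proof* The coefficients $f_j$ of $F_\nu$ satisfy $(j+1)f_{j+1}=(j+e_j)f_j$, where $e_j=1+(\nu-3)u_j$ and
$$u_j=\frac{j+1}{j+2}\cdot\frac{4j+4+\nu}{4j+6}=1-\frac{\nu-2}{4j+6}-\frac{4-\nu}{2j+4}.$$
Hence $(1-b)F_\nu'=\sum e_jf_jb^j$. It follows that $(1-b)F_\nu'/F_\nu$ is the average of the $e_j$ with weights $f_jb^j$. By differentiation, $(1-b)F_\nu''/F_\nu'-1$ is their average with weights $jf_jb^{j-1}$. Note that
$$e_0=\frac{\nu(\nu+1)}{12},\qquad1+e_1=\frac{(\nu+2)(\nu+3)}{15}.$$
Write $k_m=(1-b)m''/m'$ and $k_\alpha=(1-b)\alpha''/\alpha'$.

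For $\nu=4-r$, the second formula for $u_j$ shows that $e_j$ increases and lies in $[1,1+s]$. Multiplying the weights by $j$ therefore raises the average, and
$$1\le\frac{(4-r)(5-r)}{12}\le\hat m\le1+s,\qquad k_m\ge1+\hat m,\qquad k_m\ge\frac{(6-r)(7-r)}{15}.$$

For $\nu=2-r$, the first formula shows that $u_j$ increases and $u_j\le(j+1)/(j+2)$. So $e_j$ decreases, and
$$(1-b)\frac{\alpha'}\alpha\le\frac{(2-r)(3-r)}{12}\le\frac{3\hat m}{10},\qquad k_\alpha\le\frac{(4-r)(5-r)}{15}\le\min\Big(\frac{k_m}2,\,1+\frac s2\Big).$$
Since $\alpha\ge1$, the upper bounds in (3.4) follow.

For the lower bound we use $e_j-s/2\ge-j/(j+2)$ and $e_0=\alpha_1\ge s/2$:
$$(1-b)\alpha'-\frac s2(\alpha-\sigma)\ge\alpha_1\sigma-\alpha_1\sum_{j\ge1}\frac{2j\,b^j}{(j+1)(j+2)}\ge\alpha_1\Big(\sigma-\frac b{3(1-b)}\Big)\ge0 .$$

Finally, $\phi=(\alpha-\sigma)^2/m$ satisfies
$$(1-b)^2\phi''/\phi=2(\hat m-\hat\alpha)^2+2k_\alpha\hat\alpha-k_m\hat m .$$
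The right side is convex in $\hat\alpha\in[s/2,\hat m]$. At $\hat\alpha=\hat m$ it equals $(2k_\alpha-k_m)\hat m\le0$. At $\hat\alpha=s/2$ it is at most
$$2(\hat m-s/2)^2+s(1+s/2)-\hat m(1+\hat m)=(\hat m-s)(\hat m-s-1)\le0 .$$
Hence $\phi''\le0$. □

**Lemma 3.2** *We have $0.18<T_*<0.3432$, $\;0.37<b_*/T_*<\frac12$, $\;b_*<0.1716$ and $c^2\ge\binom p2$. At $b=b_*$,*
$$\alpha<1.0971,\qquad T_*m\le\sqrt2,\qquad T_*^2m'\le1,\qquad\tfrac16\le\eta'\le\tfrac15, \tag{3.5}$$
$$T_*m'\le5\alpha',\qquad\frac s{(1-a_*)^2m}<0.732. \tag{3.6}$$

*Proof* The numbers $b_*$, $T_*$ and $b_*/T_*=1-\beta^{-2}$ increase with $\beta\in(2^{1/3},2^{1/2})$. This gives the stated ranges, and also $b_*<b_0:=3-2\sqrt2$ and $T_*<2b_0$.

By monotonicity, the upper bounds in (3.5) need only be checked at $r=0$, $b=b_0$, $T_*=2b_0$. There (3.3) gives
$$\alpha=1.09706\ldots,\qquad2b_0m=\sqrt2,\qquad4b_0^2m'=1,\qquad\eta'\le\tfrac16+\tfrac{b_0}{15(1-b_0)}<\tfrac15 .$$
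The lower bound for $\eta'$ is its constant term.

Applying (3.1) and (3.2) to $x^r(\tau x^2-t)$ gives $\tau\binom p2(1-\varepsilon\eta)=1-\varepsilon T_*\alpha$. Since $\eta\le b_*/5\le T_*\alpha$, we get $\tau\binom p2\le1$.

The $j$th coefficient of $m$ is $\frac12(2j+2-r)(2j+3-r)\alpha_j$. Hence
$$5\alpha'-T_*m'\ge\sum_{j\ge1}j\alpha_jb_*^{j-1}\big[5-2b_0(j+1)(2j+3)\big].$$
The bracket is negative for $j\ge2$. So the sum can only decrease if we replace $\alpha_j$ by $2\alpha_1/(j+1)$ and $b_*$ by $b_0$. The result is $2\alpha_1$ times the value of $5\alpha'-2b_0m'$ at $r=0$, $b=b_0$. That value is $3.206\ldots-2.914\ldots>0$.

The coefficients of $F_{4-r}$ are nondecreasing, because $e_j\ge1$, and $f_1\ge1+7s/12$. Thus
$$(1-a_*)^2F_{4-r}(b_*)\ge\frac{1-a_*}{1+a_*}\Big(1+\frac{7s}{12}a_*^2\Big)\ge(\sqrt2-1)\Big(1+\frac s{10}\Big),$$
since the middle expression decreases in $a_*$ and $a_*<\sqrt2-1$. Also
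$$20m_0(1+s/10)-66s=(1-s)(20-14s-s^2)\ge0 .$$
So the last quotient in (3.6) is at most $(\sqrt2+1)/3.3<0.732$. □

The next lemma constructs the main piece of the special function. The coefficients are chosen to make the step in (3.1) a critical point, and concavity then shows that this point is a maximum.

**Lemma 3.3** *There are $A\in[\frac34,1]$, $g>0$ and $K\ge0$ such that*
$$G(x,t)=A\tbinom p2^{-1}x^p-x^rt-\varepsilon g\,x^{r-2}t^2+Kt^{p/2},\qquad x>0,\ t\ge0,$$
*has the following properties:*

(i) *$\mathcal DG(1,t;a)\le0$ whenever $t\ge0$ and $a^2\le\frac37$;*

(ii) *$G(1,\tau)=0$;*

(iii) *$\varepsilon g\tau\le0.16\,r$;*

(iv) *$-G_t(1,t)\ge A+\varepsilon/36$ for all $t\ge0$.*

*Proof* Put $b=a^2$ and $T=t+b$. By (3.2), $\mathcal DG(1,t;a)=b\,Q(T,b)$, where
$$Q(T,b)=A(1-\varepsilon\eta)-1+\varepsilon\big[T\alpha-g(2T-b+T^2m)\big]+K\Pi(T,b),$$
$$\Pi(T,b)=\frac p2\int_0^1(T-ub)^{r/2}\,du .$$
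The function $\Pi$ is concave on $\{0\le b\le T\}$.

*Step 1. We choose the coefficients so that $Q=Q_T=Q_b=0$ at $(T_*,b_*)$.* In this step everything is evaluated at that point, and we drop the stars.

We have $\Pi_b=-\kappa\Pi_T$ and $\Pi=\frac2r(T-\kappa b)\Pi_T$, where $\kappa$ is the mean of $u\in[0,1]$ under the weight $(T-ub)^{r/2-1}$. This weight increases in $u$. Its product with $2-u$ decreases, because $b/T\le\frac12$. Comparing with the weights $1$ and $1/(2-u)$ gives
$$\tfrac12\le\kappa\le2-1/\ln2<0.56 .$$

Let $\sigma_1=\min\{\frac23,\ \alpha/(1+Tm)\}$, which exceeds $\frac25$ by (3.5). For $\sigma\in[\frac14,\sigma_1]$, set
$$g=\frac{\alpha-\sigma}{2Tm}>0,\qquad\ell=2g-\sigma\ge0,\qquad K=\frac{\varepsilon\ell}{\Pi_T}.$$
Then $Q_T=0$. Define $A$ by the equation $Q=0$. By (3.4), the function $(\alpha-\sigma)/m$ decreases in $b$, so
$$2gT\le(1-\sigma)/m_0. \tag{3.7}$$

The equation for $A$ reads
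$$1-A(1-\varepsilon\eta)=s\ell\Big[T-\kappa b-\frac r2\Big(T-\frac b2\Big)\Big]+\frac\varepsilon2\big[T(\alpha-\sigma)+\sigma b\big].$$
The first bracket lies in $[0,0.82T]$ and the second lies in $[b,T\alpha]$. Also $s\ell T\le\frac14$, by (3.7) and $m_0\ge3s$. The right side is therefore at least $\varepsilon b/2\ge\varepsilon\eta$, and at most $0.205+T\alpha/16<\frac14$. Hence $\frac34\le A\le1$.

It remains to find a zero of the continuous function
$$\begin{aligned}L(\sigma):=Q_b/\varepsilon&=-A\eta'+T\alpha'+g(1-T^2m')-\kappa\ell\\&=\frac\sigma2-A\eta'-\Big(\kappa-\frac12\Big)\ell-\frac{T(\alpha-\sigma)}{2(1-b)}(\hat m-2\hat\alpha).\end{aligned}$$
At $\sigma=\frac14$ we have $A\eta'\ge\frac18$ and $\hat\alpha\le\frac25\hat m$, so $L(\frac14)\le0$.

If $\sigma_1=\alpha/(1+Tm)$, then $\ell=0$ and $g>\frac15$ at $\sigma_1$. The first formula for $L$, with (3.5) and (3.6), gives
$$L(\sigma_1)\ge-\tfrac15+T\alpha'+\tfrac15(1-T^2m')\ge0 .$$

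If $\sigma_1=\frac23$, we use the second formula. We have $\hat m-2\hat\alpha\le1$ by (3.4), $(\alpha-\frac23)/(2(1-b))<0.26$ by Lemma 3.2, and $\ell\le\frac1{3T}-\frac23$ by (3.7). Thus
$$L(\sigma_1)\ge\frac13-\frac15-0.06\Big(\frac1{3T}-\frac23\Big)-0.26\,T .$$
This expression is concave in $T$ and positive at $T=0.18$ and at $T=0.35$, so it is positive.

In either case there is $\sigma\in[\frac14,\sigma_1]$ with $L(\sigma)=0$. We fix it.

*Step 2. Proof of (i).* Write $\Pi_*=\Pi(T_*,b_*)$. By concavity,
$$K\Pi(T,b)\le K\Pi_*+\varepsilon\ell\,\big[T-T_*-\kappa(b-b_*)\big]. \tag{3.8}$$
After inserting this into $Q$, the terms containing $T$ are $\varepsilon[T(\alpha-\sigma)-gT^2m]$. Maximizing over $T$ gives $Q(T,b)\le\bar Q(b)$, where
$$\bar Q(b)=A\big(1-\varepsilon\eta(b)\big)-1+K\Pi_*-\varepsilon\ell\big[T_*+\kappa(b-b_*)\big]+\varepsilon gb+\varepsilon\frac{(\alpha(b)-\sigma)^2}{4g\,m(b)} .$$
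The inequality $Q(T_*,b)\le\bar Q(b)$ is an equality at $b=b_*$. Step 1 therefore gives $\bar Q(b_*)=\bar Q'(b_*)=0$. By Lemma 3.1 and the convexity of $\eta$, the function $\bar Q$ is concave on $[0,\frac37]$. Hence $\bar Q\le0$ there, which proves (i).

*Step 3. The other properties.* Property (ii) follows from (3.1) and $Q(T_*,b_*)=0$. For (iii), Lemma 3.2 gives
$$\varepsilon g\tau=\frac r4\,\big(\alpha(b_*)-\sigma\big)\frac s{(1-a_*)^2m(b_*)}\le\frac r4\cdot0.8471\cdot0.732<0.16\,r .$$
For (iv), apply (3.8) at $(t,0)$:
$$-G_t(1,t)=1+2\varepsilon gt-K\Pi(t,0)\ge A-\bar Q(0)+\varepsilon\frac{(1-\sigma)^2}{4gm_0}+\varepsilon\sigma t .$$
Here $\bar Q(0)\le0$, and (3.7) gives $(1-\sigma)^2/(4gm_0)\ge T_*(1-\sigma)/2>0.03>\frac1{36}$. □

**Lemma 3.4** *There are $\gamma>0$ and a homogeneous function $U\in C^1(\mathbb R\times[0,\infty))$, even in $x$, such that*

(a) *$U(x,t)\ge\gamma(|x|^p-c^pt^{p/2})$;*

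(b) *$w\mapsto U(\sqrt w,t)$ is convex on $[0,\infty)$ for each $t$;*

(c) *$\mathcal DU(x,t;a)\le0$ for all $x,a\in\mathbb R$ and $t\ge0$.*

*Proof* Euler's relation and (ii) give $G_x(1,\tau)=-2\tau G_t(1,\tau)$, which is positive by (iv). Put
$$\gamma=G_x(1,\tau)/p,\qquad\Phi(x,t)=\gamma(|x|^p-c^pt^{p/2}),$$
$$U(x,t)=\begin{cases}G(|x|,t),&t<\tau x^2,\\\Phi(x,t),&t\ge\tau x^2.\end{cases}$$
The two pieces have the same values and gradients on $t=\tau x^2$, so $U$ is $C^1$. Write $\vartheta=\varepsilon g\tau\le0.16r$.

(a) The function $\theta\mapsto(G-\Phi)(1,\tau\theta)$ is a linear combination of $1,\theta,\theta^2,\theta^{p/2}$ with a double zero at $\theta=1$. Comparing the coefficients of $\theta$ and $\theta^2$, we see that it equals
$$\tau(1+2\vartheta)\Big[\tfrac2p(\theta^{p/2}-1)-(\theta-1)\Big]-\tau\vartheta(\theta-1)^2 .$$
For $0\le\theta\le3$, Taylor's formula bounds the square bracket below by
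$$(\theta-1)^2\,\frac r2\int_0^1\frac{1-u}{1+2u}\,du=\frac{3\ln3-2}8\,r(\theta-1)^2\ge0.16\,r(\theta-1)^2 .$$
So $G\ge\Phi$ for $t\le3\tau x^2$. This proves (a), and it also gives
$$U(x,t)\le G(x,t)\qquad\text{for }x>0,\ t\le3\tau x^2. \tag{3.9}$$

(b) Convexity is clear on the piece $\Phi$. On the other piece, the term in $w^{p/2}$ is convex. The remaining terms have second derivative
$$\tfrac14(2-r)\,t\,w^{r/2-2}\big[r-(4-r)\varepsilon gt/w\big],$$
which is nonnegative because $t/w<\tau$. The pieces join in a $C^1$ way, so (b) follows.

(c) By evenness we may assume $x,a\ge0$. We shall use
$$G_x(1,t)=\frac{2A}{1+r}-rt+(2-r)\varepsilon gt^2. \tag{3.10}$$

*Reduction to $a\le x$.* We have $U_x+2xU_t\le0$ for $x\ge0$. It suffices to check this at $x=1$. For $t<\tau$, (3.10), (iii) and (iv) give $G_x\le2A\le-2G_t$. For $t\ge\tau$ it follows from $c^pt^{r/2}\ge c^2\ge1$.

Consequently $U(a,t+a^2-x^2)\le U(x,t)$ when $a>x$. Since $U$ is even,
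$$\mathcal DU(x,t;a)\le\mathcal DU(a,t+a^2-x^2;x).$$
So we may assume $a\le x$.

*A dichotomy.* For $0<a\le x$, put
$$J(x,t;a)=U_x(x,t)+2aU_t(x,t)-U_x(x-a,t+a^2).$$
We claim that $\mathcal DU\le0$ or $J\le0$ at every such point. By homogeneity, take $x=1$. Write $y=1-a$, $T=t+a^2$ and
$$\chi=\frac34+\frac s6=\frac{11-2r}{12}.$$

*Case 1: $t\ge\tau$.* Both points in $J$ belong to the piece $\Phi$. Since $c^2\ge\binom p2\ge1+r$,
$$J=p\gamma\big(1-y^{1+r}-ac^pt^{r/2}\big)\le p\gamma a\,(1+r-c^2)\le0 .$$

*Case 2: $t<\tau$ and $\chi T\le\tau y^{1+r}$.* Since $\tau\le1/(1+r)\le\frac{12}{11}\chi$, we have $a^2\le\frac{12}{11}(1-a)$. This forces $a\le\frac7{11}$, so $a^2\le\frac37$. By convexity in $r$, we also get $y^{r-1}\le(11/4)^{1-r}\le(11-7r)/4$. Hence
$$\frac T{\tau y^2}\le\frac{y^{r-1}}\chi\le3 .$$
Thus (3.9) applies at both points $(1\pm a,T)$, while $U(1,t)=G(1,t)$. By (i), $\mathcal DU\le\mathcal DG\le0$.

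*Case 3: $t<\tau$ and $\chi T>\tau y^{1+r}$.* Now $T>\tau y^2$, so $U_x(y,T)=G_x(1,\tau)y^{1+r}$. By (3.10),
$$J=2A\int_0^a(1-u)^r\,du+2aG_t(1,t)-r\big(t-\tau y^{1+r}\big)+(2-r)\varepsilon g\big(t^2-\tau^2y^{1+r}\big).$$
Use $(1-u)^r\le1-ru-\varepsilon u^2$, property (iv) and $A\ge\frac34$. The first two terms together are at most
$$-\frac34ra^2-\varepsilon\Big(\frac{a^3}2+\frac a{18}\Big)\le-\frac34ra^2-\frac\varepsilon3a^2=-r\chi a^2 .$$
Since $t^2\le\tau t$, the last term is at most $r\vartheta_1(t-\tau y^{1+r})$, where $\vartheta_1=(2-r)\vartheta/r\in(0,1)$. Therefore
$$J\le-r(1-\vartheta_1)\big(\chi a^2+t-\tau y^{1+r}\big)\le-r(1-\vartheta_1)\big(\chi T-\tau y^{1+r}\big)<0 .$$
The claim is proved.

*Conclusion.* Fix $z,T>0$ and let
$$\psi(a)=\mathcal DU(z-a,T-a^2;a),\qquad0\le a\le\min(z/2,\sqrt T).$$
Then $\psi(0)=0$ and $\psi'(a)=J(z-a,T-a^2;a)$. By the claim, $\psi'\le0$ wherever $\psi>0$. Hence $\psi\le0$. Every step with $0<a\le x$ has this form, which proves (c). □

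Below we use standard facts about $H_\nu(x)=e^{x^2/4}D_\nu(x)$; see [16, Chapter 12]. We have
$$H_\nu''-xH_\nu'+\nu H_\nu=0,\qquad H_\nu'=\nu H_{\nu-1},\qquad\big(e^{-x^2/2}H_{\nu-1}\big)'=-e^{-x^2/2}H_\nu. \tag{3.11}$$
Also $H_\nu(x)\sim x^\nu$ as $x\to\infty$, $H_\nu>0$ on $\mathbb R$ for $\nu<0$, and $H_\nu(0)<0$ for $1<\nu<3$. The homogeneous function
$$Z(x,t)=t^{p/2}H_p(x/\sqrt t)$$
solves $Z_t+\frac12Z_{xx}=0$.

*Proof of Theorem 2.2* *Upper bound.* We may assume $\mathbb EV_n^{p/2}<\infty$. For vectors $x,y$ in a Hilbert space, $|x\pm y|^2=|x|^2+|y|^2\pm2\operatorname{Re}\langle x,y\rangle$. So parts (b) and (c) of Lemma 3.4 give
$$\tfrac12\sum_\pm U\big(|x\pm y|,t+|y|^2\big)\le\tfrac12\sum_\pm U\big(|x|\pm|y|,t+|y|^2\big)\le U(|x|,t).$$
By homogeneity, $|U|$ is bounded by a multiple of $|x|^p+t^{p/2}$. Hence $U(|M_k|,V_k)$, $k\le n$, is integrable, and conditional symmetry makes it a supermartingale. By (a),
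$$\gamma\,\mathbb E\big(|M_n|^p-c^pV_n^{p/2}\big)\le U(0,0)=0 .$$

*Optimality.* Take $X_k=\beta^k\xi_k\mathbf 1\{\xi_1=\dots=\xi_{k-1}=1\}$. The first negative sign occurs at time $k$ with probability $2^{-k}=\beta^{-kp}$. On that event, for $n\ge k$,
$$M_n=\beta^k\,\frac{2-\beta}{\beta-1}+O(1),\qquad V_n=\beta^{2k}\,\frac{\beta^2}{\beta^2-1}+O(1).$$
The event that the first $n$ signs are all positive contributes $O(1)$ to both moments. Hence
$$\mathbb E|M_n|^p=n\Big(\frac{2-\beta}{\beta-1}\Big)^p+O(1),\qquad\mathbb EV_n^{p/2}=n\Big(\frac{\beta^2}{\beta^2-1}\Big)^{p/2}+O(1).$$
The ratio tends to $c^p$, so $c_p=c$.

*Strict inequality.* We have $H_p^{(4)}=p(p-1)(p-2)(p-3)H_{p-4}<0$, so $Z_{xx}$ is strictly concave in $x$. With $T=t_*+a^2$ and $a>0$, it follows that
$$\frac d{da}\mathcal DZ(1,t_*;a)=\frac12\int_{1-a}^{1+a}Z_{xx}(x,T)\,dx-\frac a2\sum_\pm Z_{xx}(1\pm a,T)>0 .$$
By (3.1), $Z(1,\tau)>0$, that is, $H_p(c)>0$.

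On the other hand, $H_p(0)<0$ and $H_p'(0)<0$, and $H_p'$ is convex because $H_{p-3}>0$. So on $(0,\infty)$ the function $H_p$ first decreases and then increases, and it is positive only beyond $z_p$. Hence $c>z_p$. □

*Proof of Theorem 2.3* The process $Y_n=(\mathbb E_{\mu(h)}|M_n(h)|^p)^{1/p}$ has the property that $Y_n^p$ is a submartingale. By (2.1) and Fubini's theorem, $\mathbb EY_N^p\le c_p^pv^p$. Doob's inequality gives $\max_{n\le N}Y_n\le c_p\delta^{-1/p}v$ with probability at least $1-\delta$. Hölder's inequality gives $\mathbb E_\rho|M_n(h)|\le\Delta_p(\rho\|\mu)Y_n$, and (2.3) follows.

For optimality, take a nonzero dyadic sequence $x_k(\xi_1,\dots,\xi_k)$, $k\le N$, with sum $M_N$ and sum of squares $V_N$. Let $\mu$ be uniform on $\mathbb H=\{-1,1\}^N$, and put
$$X_k(h)=x_k(h_1\xi_1,\dots,h_k\xi_k),\qquad d\rho/d\mu\propto|M_N(h)|^{p-1}.$$
Then $v=\|V_N^{1/2}\|_p$, and $\mathbb E_\rho|M_N(h)|=\Delta_p(\rho\|\mu)\|M_N\|_p$ for every outcome. Any constant that is valid for all $\delta<1$ is therefore at least $\|M_N\|_p/\|V_N^{1/2}\|_p$. By Theorems 2.1 and 2.2, the supremum of this ratio is $c_p$. □

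*Proof of Theorem 2.4* We first show that, for all $x,z\in\mathbb R$ and $t\ge0$,
$$U\big(x+z,t+\tfrac13z^2\big)\le U(x,t)+zU_x(x,t)-\tfrac23z^2U_t(x,t). \tag{3.12}$$
Mollification preserves the hypotheses, so we may assume that $U$ is smooth. By reflection we may assume $z>0$.

Let $\zeta$ be the exit time of $B$ from $(-w,z)$, where $w>0$. Optional stopping for $B_u$, $B_u^2-u$ and $B_u^3-3uB_u$ gives $\mathbb P(B_\zeta=z)=w/(z+w)$ and
$$\mathbb E[\zeta|B_\zeta]=\tfrac13\big(B_\zeta^2+2zw\big).$$
By Itô's formula, $U(x+B_u,t+u)$ is a local supermartingale. Up to time $\zeta$, convexity in $t$ bounds it below by a constant multiple of $-(1+\zeta)$. Fatou's lemma and Jensen's inequality now give
$$w\,U\Big(x+z,t+\frac{z^2+2zw}3\Big)+z\,U\Big(x-w,t+\frac{w^2+2zw}3\Big)\le(z+w)\,U(x,t).$$
Subtract $zU(x,t)$, divide by $w$ and let $w\to0$. This gives (3.12).

Let $d=\frac23\mathbb E[X_n^2|\mathcal F_{n-1}]$. Apply (3.12) with $x=M_{n-1}$, $t=W_{n-1}+d$ and $z=X_n$. Using convexity in $t$ once more,
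$$\mathbb E[U(M_n,W_n)|\mathcal F_{n-1}]\le U(x,t)-d\,U_t(x,t)\le U(x,t-d).\qquad\square$$

*Proof of Theorem 2.5* For the upper bounds we may assume $\mathbb EW_n^{p/2}<\infty$. All the variables below are then integrable.

*The case $p>3$.* Write $z=z_p$. Integrating the last identity in (3.11) from $x$ to $\infty$ shows, successively, that $H_{p-1},\dots,H_{p-4}$ are positive on $[z,\infty)$. So $H_p^{(4)}>0$ there. The differential equation gives
$$H_p^{(4)}(z)=z\,(z^2-2p+3)\,H_p'(z),$$
and hence $z^2>2p-3$.

Put $U_0(x,t)=\frac p2|x|^{p-2}(x^2-z^2t)$. Define $U=U_0$ for $|x|\le z\sqrt t$, and
$$U(x,t)=\frac{z^{p-1}}{H_{p-1}(z)}\,Z(|x|,t)\qquad\text{for }|x|>z\sqrt t,$$
extended continuously to $t=0$. The two pieces have the same values and gradients on their common boundary, so $U$ is $C^1$.

On the outer piece, $U_t+\frac12U_{xx}=0$ and $U_{tt}=\frac14U_{xxxx}\ge0$. On the inner piece, $U$ is affine in $t$, and for $x\ne0$,
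$$U_t+\tfrac12U_{xx}=\tfrac p2|x|^{p-2}\Big[\tbinom p2-z^2-\tbinom{p-2}2\frac{z^2t}{x^2}\Big]\le\tfrac p2|x|^{p-2}(2p-3-z^2)\le0 .$$
Since $U_x$ is locally absolutely continuous in $x$, Theorem 2.4 applies. Convexity of $U$ in $t$ gives $U\ge U_0$, and convexity of $t^{p/2}$ gives $U_0\ge|x|^p-z^pt^{p/2}$. Hence $\bar c_p\le z_p$. Dyadic sequences and Theorem 2.1 give the reverse inequality.

*The case $2<p\le3$.* Let $r=p-2$ and
$$U(x,t)=\begin{cases}\frac p2|x|^r(x^2-t),&t\le x^2,\\|x|^p-t^{p/2},&t>x^2.\end{cases}$$
Then $U_t=-\frac p2\max(x^2,t)^{r/2}$, and everywhere
$$|x|^p-t^{p/2}\le U(x,t)\le\tfrac p2|x|^r(x^2-t).$$
We claim that
$$U(x+z,t+z^2)\le U(x,t)+zU_x(x,t)+p|x|^rz^2. \tag{3.13}$$
For $x=0$ this is the superadditivity of $t^{p/2}$. Otherwise we may take $x=1$.

Suppose first that $w:=1-t\ge0$. The right side of (3.13) is $\frac p2[w+(2+rw)z+2z^2]$, and the left side is at most $\frac p2|1+z|^r(w+2z)$. If $w+2z\ge0$, then $z\ge-\frac12$, and we use $|1+z|^r\le1+rz$. If $w+2z<0$, then $z<0$, and we use $|1+z|^r\ge1+z$ and $wz\le rwz$. In both cases (3.13) follows.

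For $t\ge1$ we have $U_x(1,t)=p$. The formula for $U_t$ shows that $U(1+z,t+z^2)-U(1,t)$ is nonincreasing in $t$ there. So this case follows from $t=1$, and (3.13) is proved.

Let $d=\mathbb E[X_n^2|\mathcal F_{n-1}]$. Apply (3.13) with $x=M_{n-1}$, $t=3W_{n-1}+2d$ and $z=X_n$. Since $U_t\le-\frac p2|x|^r$,
$$\mathbb E[U(M_n,3W_n)|\mathcal F_{n-1}]\le U(x,t)+p|x|^rd\le U(M_{n-1},3W_{n-1}).$$
Hence $\mathbb E|M_n|^p\le\mathbb E(3W_n)^{p/2}$.

For optimality, let $X_1$ equal $1-u$ with probability $u$, and $-u$ otherwise. As $u\to0$, we have $\mathbb E|X_1|^p\sim u$ and, because $p>2$, $\mathbb EW_1^{p/2}\sim3^{-p/2}u$. So $\bar c_p=\sqrt3$.

The PAC-Bayesian statement follows as in the proof of Theorem 2.3. □
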